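# Non-Asymptotic Analysis of Higher-Order Spectrum Estimators with $L$-mixing Data: A Threshold at Codimension Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order spectra detect nonlinear structure that the power spectrum misses, and they are usually examined on slices of the frequency domain. The $L$-mixing condition admits many nonlinear processes and controls moments of every order, but existing spectral error bounds under this condition concern only the power spectrum. We determine which slices of the order-$d$ spectrum can be estimated under $L$-mixing alone. The answer depends on the codimension $c$ of the slice. For $c<2$, the minimax root-mean-square error from $N$ samples has order $N^{-(2-c)/(2(d+1-c))}$, and Bartlett and Welch estimators attain it. For $c=2$, these estimators are consistent for every $L$-mixing process, but no estimator is uniformly consistent. For $c>2$, the minimax error is infinite. The bounds are non-asymptotic and match up to constants. They require no summability of cumulants, which can fail for $L$-mixing data.

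## I. INTRODUCTION

The bispectrum, the trispectrum and the other polyspectra are Fourier transforms of the cumulants of a time series. They are used to detect phase coupling, test for Gaussianity and identify nonlinear systems [10]. The order-$d$ spectrum has $d-1$ frequency arguments, so in practice one often looks at a diagonal, a plane or a single point.

The asymptotic theory of polyspectrum estimation was developed by Brillinger and Rosenblatt [6], [7], and extended in [8], [9] among others. It typically assumes that cumulants are absolutely summable, and it controls the bias through a separate smoothness assumption.

Non-asymptotic bounds for the Bartlett and Welch power spectrum estimators were obtained by Lamperski [3] for Gaussian and linear data. The closest work to ours is that of Zheng and Lamperski [1], who cover nonlinear data through the $L$-mixing condition of Gerencsér [4]. Their sequel [2] removes an iterated logarithm and allows an unknown mean. Both papers treat order two. Their bias bounds involve the tail of the mixing coefficients, which can decay arbitrarily slowly, so they give no rate for the total error from the mixing constants alone.

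We ask what $L$-mixing by itself says about the spectra that reveal nonlinearity. Where do they exist, and how well can they be estimated? We answer this for every order and every regular slice, whether flat, curved or fractal. The upper bounds rest on a version of Gerencsér's moment inequality for Wick products of any degree. The lower bounds apply to all estimators and include the diagonals on which the symmetric copies of a polyspectrum overlap.

Section II defines the problem and the estimator, and Section III states the results. Section IV develops the required properties of $L$-mixing processes. Section V contains the main proofs, Section VI gives examples, and Section VII concludes.

## II. Problem Setup

### A. Notation

We write $\mathbb N=\{0,1,\dots\}$, $\mathbb T=\mathbb R/\mathbb Z$, and $j$ for the imaginary unit. For a random variable, $\|X\|_{L_q}=(\mathbb E|X|^q)^{1/q}$. For an array, $\|a\|_2$ is the Euclidean norm of its entries. For a probability measure $\mu$, $\|\cdot\|_\mu$ is the norm of $L_2(\mu)$. Joint cumulants are denoted by $\kappa$. For a set partition $\pi$ with $|\pi|$ blocks, put $\epsilon_\pi=(-1)^{|\pi|-1}(|\pi|-1)!$.

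The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the order $d$ and on the constants $A$ and $V$ introduced below.

### B. $L$-mixing processes

Let $(\mathcal F_t)_{t\in\mathbb N}$ be increasing and $(\mathcal F_t^+)_{t\in\mathbb N}$ decreasing $\sigma$-algebras, with $\mathcal F_t$ independent of $\mathcal F_t^+$ for each $t$. For a real process $y_t$ adapted to $(\mathcal F_t)$, set
$$
M_q=\sup_t\|y_t\|_{L_q},\qquad 
\gamma_q(\tau)=\sup_{t\ge\tau}\big\|y_t-\mathbb E[y_t|\mathcal F^+_{t-\tau}]\big\|_{L_q},\qquad 
\Gamma_q=\sum_{\tau\ge0}\gamma_q(\tau).
$$
The process is *$L$-mixing* if $M_q$ and $\Gamma_q$ are finite for all $q\ge1$. This is the discrete-time definition in [1]. The $\sigma$-algebras need not be generated by independent innovations.

For a zero-mean process,
$$
M_q=\gamma_q(0)\le\Gamma_q,\qquad \gamma_q(\tau')\le2\gamma_q(\tau)\quad\text{for }\tau'\ge\tau. \tag{1}
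$$
The last inequality follows by applying $I-\mathbb E[\,\cdot\,|\mathcal F^+_{t-\tau'}]$ to $y_t-\mathbb E[y_t|\mathcal F^+_{t-\tau}]$.

### C. Problem and Algorithm

Fix $d\ge2$ and let $y$ be strictly stationary. For $k\in\mathbb Z^{d-1}$, put
$$
C[k]=\kappa(y_{t+k_1},\dots,y_{t+k_{d-1}},y_t),
$$
where $t$ is large enough for all indices to be nonnegative. Let $|k|$ be the diameter of $\{k_1,\dots,k_{d-1},0\}$. The *order-$d$ spectrum* is
$$
\Phi(s)=\lim_{\ell\to\infty}\sum_{|k|<2^\ell}C[k]e^{-j2\pi k\cdot s},\qquad s\in\mathbb T^{d-1}, \tag{2}
$$
wherever the limit exists. For summable $C$ this is the usual definition. We always set $s_d=-(s_1+\dots+s_{d-1})$.

A *slice of codimension* $c\in[0,d-1]$ is a probability measure $\mu$ on $\mathbb T^{d-1}$ such that, for some $A\ge1$ and all $0<r\le1$,
$$
\mu(\mathcal B(s,r))\le A\,r^{d-1-c}\quad\text{for all }s, \tag{3}
$$
$$
\mu(\mathcal B(s,r))\ge A^{-1}r^{d-1-c}\quad\text{for all }s\in\operatorname{supp}\mu. \tag{4}
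$$
Here $\mathcal B(s,r)$ is the ball in the maximum metric. Lebesgue measure has $c=0$, the uniform measure on a line segment has $c=d-2$, and a point mass has $c=d-1$.

The estimator uses $L$ segments of length $M$, spaced by $K$ with $1\le K\le M$. It therefore uses $N=(L-1)K+M$ samples. The window $v_0,\dots,v_{M-1}\in[0,1]$, extended by zero, is assumed to satisfy
$$
\sum_tv_t^d\ge M/V,\qquad\sum_t|v_{t+1}-v_t|\le V.
$$
The Bartlett method has $v_t=1$, $K=M$ and $V=2$. The usual Welch windows, such as the Hann window, qualify with $V$ depending only on $d$. Define
$$
\hat y_i(\omega)=\sum_{t=0}^{M-1}v_te^{-j2\pi t\omega}y_{iK+t},
$$
$$
\hat\Phi(s)=\frac1{\sum_tv_t^d}\sum_{\pi}\epsilon_\pi\prod_{B\in\pi}\Big(\frac1L\sum_{i=0}^{L-1}\prod_{u\in B}\hat y_i(s_u)\Big), \tag{5}
$$
where $\pi$ ranges over the partitions of $\{1,\dots,d\}$.

Thus $\hat\Phi$ is the normalized sample cumulant of the segment transforms. Estimators of this kind, with $k$-statistics in place of sample cumulants, are used in [11]. For $d=2$, (5) is the Welch estimator with the average transform subtracted. Adding a constant to $y$ changes neither $\Phi$ nor $\hat\Phi$, so we take the mean to be zero without assuming it known.

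The population version of (5) is
$$
\bar\Phi(s)=\frac{\kappa(\hat y_0(s_1),\dots,\hat y_0(s_d))}{\sum_tv_t^d}=\sum_k\rho[k]C[k]e^{-j2\pi k\cdot s},
\qquad
\rho[k]=\frac{\sum_tv_tv_{t+k_1}\cdots v_{t+k_{d-1}}}{\sum_tv_t^d}. \tag{6}
$$

### D. Comparison with Classical Assumptions

The classical variance calculation for an order-$d$ estimator expands into cumulants of order up to $2d$ and uses their absolute summability [6], [7]. Sufficient conditions in terms of dependence coefficients become stronger with the order. For order eight, which enters the variance of a trispectrum estimate, Xiao and Wu [12] require $\sum_\tau\tau^6\delta_8(\tau)<\infty$, where $\delta_8$ is the physical dependence measure of [14].

Our bounds involve only the unweighted sums $\Gamma_q$. They cannot be obtained by verifying the classical assumption: Theorem 3(c) with a point mass shows that even fourth-order cumulants of an $L$-mixing process need not be summable.

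## III. Main Results of Convergence Analysis

The first result bounds the fluctuation of the estimator. It holds at every frequency, including those where (2) diverges.

**Theorem 1.** *Let $y$ be strictly stationary, zero-mean and $L$-mixing. For all $p\ge2$ and $s\in\mathbb T^{d-1}$,*
$$
\|\hat\Phi(s)-\bar\Phi(s)\|_{L_p}\le b_p\sqrt{\frac{M^{d-1}}N},\qquad 
b_p=Vd^d\sqrt{3\,d!}\,\big(36\,dp\,M_{dp}\Gamma_{dp}\big)^{d/2}.
$$

*Remark 1.* For $\nu\in(0,1)$, take $p=\max\{2,\ln\nu^{-1}\}$. By Markov's inequality, $|\hat\Phi(s)-\bar\Phi(s)|\le e\,b_p\sqrt{M^{d-1}/N}$ with probability at least $1-\nu$.

For $\Gamma>0$, let $\mathcal P(\Gamma)$ be the class of strictly stationary, zero-mean, $L$-mixing processes with $\Gamma_{2d}\le\Gamma$. The next result gives the existence of the spectrum and bounds the bias.

**Theorem 2.** *Let $y\in\mathcal P(\Gamma)$, and let the probability measure $\mu$ satisfy (3) with $0\le c\le2$. Then (2) converges $\mu$-almost everywhere and in $L_2(\mu)$, and*
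$$
\|\Phi\|_\mu\lesssim\Gamma^d,\qquad\|\bar\Phi-\Phi\|_\mu\lesssim\Gamma^dM^{c/2-1}.
$$
*If $c=2$, then $\|\bar\Phi-\Phi\|_\mu\to0$ as $M\to\infty$ with $y$ and $V$ fixed.*

**Corollary 1.** *For $y\in\mathcal P(\Gamma)$ and $d\le3$, (2) converges everywhere. For $d\ge4$, it converges outside a set of zero $(d-3)$-dimensional Hausdorff measure.*

Let $\mathcal P_0(\Gamma)$ consist of the members of $\mathcal P(\Gamma)$ that are $m$-dependent for some finite $m$. Their spectra are trigonometric polynomials and so are defined on every slice. For a class $\mathcal Q$, put
$$
\mathcal R_N(\mathcal Q)=\inf_F\sup_{y\in\mathcal Q}\big(\mathbb E\|F-\Phi\|_\mu^2\big)^{1/2},
$$
where the infimum is over all estimators based on $y_0,\dots,y_{N-1}$.

**Theorem 3.** *Let $\mu$ be a slice of codimension $c$, and let $N\ge1$.*

*(a) If $c<2$, then*
$$
\mathcal R_N(\mathcal P_0(\Gamma))\asymp\mathcal R_N(\mathcal P(\Gamma))\asymp\Gamma^dN^{-\frac{2-c}{2(d+1-c)}}.
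$$
*The estimator (5) attains this rate with $M=\lceil N^{1/(d+1-c)}\rceil$, any $K\le M$, and as many segments as fit in the record.*

*(b) If $c=2$, then $\mathcal R_N(\mathcal P_0(\Gamma))\asymp\mathcal R_N(\mathcal P(\Gamma))\asymp\Gamma^d$. Nevertheless, $\mathbb E\|\hat\Phi-\Phi\|_\mu^2\to0$ for each $y\in\mathcal P(\Gamma)$ when $M\to\infty$ and $M^{d-1}/N\to0$.*

*(c) If $c>2$, then $\mathcal R_N(\mathcal P_0(\Gamma))=\infty$. Moreover, there is a process in $\mathcal P(\Gamma)$ for which the partial sums in (2) are unbounded in $L_2(\mu)$.*

*Remark 2.* The processes in the minimax lower bounds satisfy $\Gamma_q\lesssim\Gamma q^{(d-1)/2}$ for all $q\ge2$ simultaneously. The rates are therefore not caused by constraining only one mixing constant.

## IV. $L$-mixing Properties

This section proves a moment inequality for polynomials of the data and deduces the decay of the cumulants.

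### A. An Extension of the Classical $L$-mixing Inequality

Let $X_1,\dots,X_r$ be complex random variables with all moments. For $S\subset\{1,\dots,r\}$, write $X_S=\prod_{u\in S}X_u$. The *Wick product* ${:}X_S{:}$ is the coefficient of $\lambda_S$ in the formal power series $e^{\lambda\cdot X}/\mathbb Ee^{\lambda\cdot X}$. It is multilinear, equals $1$ for $S=\emptyset$, and has mean zero otherwise. The cumulant $\kappa(X_1,\dots,X_r)$ is the coefficient of $\lambda_1\cdots\lambda_r$ in $\log\mathbb Ee^{\lambda\cdot X}$.

We use two standard identities. Let $P(x)$ be the coefficient of $\lambda_1\cdots\lambda_r$ in $e^{\lambda\cdot x}/\mathbb Ee^{\lambda\cdot X}$, so that $P(X)={:}X_1\cdots X_r{:}$. Multiplying the series by $e^{-\lambda\cdot\Delta}$ gives
$$
P(X-\Delta)=\sum_S(-1)^{|S|}\Delta_S\,{:}X_{S^c}{:}. \tag{7}
$$
Next, for further random variables $U_1,\dots,U_n$ with $n\ge1$,
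$$
\kappa(U_1,\dots,U_n,X_1,\dots,X_r)=\sum_\pi\epsilon_\pi\sum_{(R_B)}\prod_{B\in\pi}\mathbb E\big[U_B\,{:}X_{R_B}{:}\big]. \tag{8}
$$
Here $\pi$ partitions $\{1,\dots,n\}$, and $(R_B)_{B\in\pi}$ distributes $\{1,\dots,r\}$ among its blocks, with empty sets allowed. To obtain (8), write
$$
\log\mathbb Ee^{\xi\cdot U+\lambda\cdot X}=\log\mathbb Ee^{\lambda\cdot X}+\log\Big(1+\mathbb E\Big[(e^{\xi\cdot U}-1)\frac{e^{\lambda\cdot X}}{\mathbb Ee^{\lambda\cdot X}}\Big]\Big)
$$
and expand the last logarithm.

For $r=1$, the following is the inequality of [4], up to its constant. Moment estimates for multiple integrals of $L$-mixing processes go back to [5]. An $L_2$ bound for Wick forms is proved in [13] assuming summable cumulants up to order $2r$. We avoid that assumption by combining martingale differences with coupling, as in [14], [15], and inducting on the degree.

**Proposition 1.** *Let $y$ be zero-mean and $L$-mixing, not necessarily stationary. For $r\ge1$, $q\ge2r$ and finitely supported $a:\mathbb N^r\to\mathbb C$,*
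$$
\Big\|\sum_ta_t\,{:}y_{t_1}\cdots y_{t_r}{:}\Big\|_{L_{q/r}}\le\beta_r\|a\|_2,\qquad\beta_r=\sqrt{r!}\,(36\,qM_q\Gamma_q)^{r/2}.
$$

*Proof.* Assume $M_q>0$. Fix $q$ and induct on $r$, starting from constants, for which $\beta_0=1$. Write the sum as $Q(y)$, where $Q$ is a deterministic polynomial, and put $p=q/r$.

We use the inequality $\|\sum_iD_i\|_{L_p}^2\le(p-1)\sum_i\|D_i\|_{L_p}^2$ for martingale differences and $p\ge2$. See [16] for real and [17] for complex variables.

Let $h=\lceil\Gamma_q/M_q\rceil$, let $\mathcal F_n$ be trivial for $n<0$, and set
$$
D_n=\mathbb E[Q(y)|\mathcal F_n]-\mathbb E[Q(y)|\mathcal F_{n-h}],\qquad n\ge0.
$$
Along each residue class modulo $h$, these are martingale differences with sum $Q(y)$. Averaging over the classes gives
$$
\|Q(y)\|_{L_p}^2\le\frac ph\sum_{n\ge0}\|D_n\|_{L_p}^2. \tag{9}
$$

Fix $n$. Put $\Delta_t=0$ for $t\le n-h$, and $\Delta_t=y_t-\mathbb E[y_t|\mathcal F_n^+]$ otherwise. Then $Q(y-\Delta)$ is measurable with respect to $\mathcal F_{n-h}\vee\mathcal F_n^+$. Since $\mathcal F_n^+$ is independent of $\mathcal F_n$, its conditional expectations given $\mathcal F_n$ and given $\mathcal F_{n-h}$ agree. Hence
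$$
\|D_n\|_{L_p}\le2\|Q(y)-Q(y-\Delta)\|_{L_p}.
$$

We have $\|\Delta_t\|_{L_q}\le g(t-n)$, where $g(i)$ is $0$ for $i\le-h$, is $M_q$ for $-h<i<0$, and is $\gamma_q(i)$ for $i\ge0$. The choice of $h$ and (1) give $\sum_ig(i)\le2\Gamma_q$ and $\sup_ig(i)\le2M_q$.

For nonempty $S$, let $t_S=(t_u)_{u\in S}$, and let $\bar a(t_S)$ be the Euclidean norm of $a$ over the remaining indices. By (7), Hölder's inequality and the induction hypothesis,
$$
\|D_n\|_{L_p}\le2\sum_{S\ne\emptyset}\beta_{r-|S|}H_S(n),\qquad H_S(n)=\sum_{t_S}\bar a(t_S)\prod_{u\in S}g(t_u-n).
$$
The Cauchy–Schwarz inequality gives
$$
H_S(n)^2\le(2\Gamma_q)^{|S|}\sum_{t_S}\bar a(t_S)^2\prod_{u\in S}g(t_u-n).
$$
Also, $\sum_n\prod_{u\in S}g(t_u-n)\le2\Gamma_q(2M_q)^{|S|-1}$ and $1/h\le M_q/\Gamma_q$. Therefore
$$
\frac1h\sum_nH_S(n)^2\le(4M_q\Gamma_q)^{|S|}\|a\|_2^2.
$$
Insert these bounds in (9) and use Minkowski's inequality:
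$$
\begin{aligned}
\|Q(y)\|_{L_p}&\le2\sqrt{q/r}\,\sum_{i=1}^r\binom ri(4M_q\Gamma_q)^{i/2}\beta_{r-i}\|a\|_2\\
&\le2\sqrt{q/r}\,\sum_{i=1}^r\frac{(r/q)^{i/2}}{3^i\,i!}\,\beta_r\|a\|_2
\le2(e^{1/3}-1)\beta_r\|a\|_2.
\end{aligned}
$$
Since $2(e^{1/3}-1)<1$, the induction is complete. ∎

The following duality step is the one used in [13].

**Corollary 2.** *If $y$ is zero-mean and $L$-mixing with $\Gamma_{2d}\le\Gamma$, then for $0\le r\le d$ and $U\in L_2$,*
$$
\Big(\sum_{t\in\mathbb N^r}\big|\mathbb E[U\,{:}y_{t_1}\cdots y_{t_r}{:}]\big|^2\Big)^{1/2}\lesssim\Gamma^r\|U\|_{L_2}.
$$

*Proof.* The case $r=0$ is immediate. Otherwise, pair the array with a finitely supported unit vector $a$. Then apply the Cauchy–Schwarz inequality and Proposition 1 with $q=2d$. ∎

### B. $L$-mixing Properties of Cumulants

Let $\mathcal D_0=\{0\}$ and $\mathcal D_\ell=\{k:2^{\ell-1}\le|k|<2^\ell\}$ for $\ell\ge1$. Put $e_\ell=(\sum_{k\in\mathcal D_\ell}C[k]^2)^{1/2}$.

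**Proposition 2.** *If $y\in\mathcal P(\Gamma)$, then $\sum_{\ell\ge0}2^\ell e_\ell\lesssim\Gamma^d$.*

In other words, the spectrum of every order lies in the Besov space $B^1_{2,1}$.

*Proof.* Let $\gamma(\tau)=\sup_{\tau'\ge\tau}\gamma_{2d}(\tau')$. This sequence is nonincreasing, and its sum is at most $2\Gamma$ by (1). Put $G(m)=(\sum_{\tau\ge m}\gamma(\tau)^2)^{1/2}\le2\Gamma$. We first show that
$$
\sum_{|k|\ge2dm}C[k]^2\lesssim\Gamma^{2d-2}\,\frac{G(m)^2}m,\qquad m\ge1. \tag{10}
$$

Fix $n\ge0$ and a nonempty proper subset $I$ of $\{1,\dots,d\}$. Let $\mathcal T_{n,I}$ be the set of $t\in\mathbb N^d$ with $t_u\ge n+m$ for $u\in I$ and $t_u\le n$ for $u\notin I$. Put $\Delta_i=y_i-\mathbb E[y_i|\mathcal F_n^+]$.

For $t\in\mathcal T_{n,I}$, the families $(y_{t_u}-\Delta_{t_u})_{u\in I}$ and $(y_{t_u})_{u\notin I}$ are independent, so their joint cumulant vanishes. By multilinearity,
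$$
\kappa(y_{t_1},\dots,y_{t_d})=-\sum_{\emptyset\ne S\subset I}(-1)^{|S|}\kappa\big((\Delta_{t_u})_{u\in S},(y_{t_u})_{u\notin S}\big).
$$

Fix $S$ and $t_S$, and expand the cumulant on the right by (8), with the $\Delta_{t_u}$ as the variables $U$. In each product, the factors depend on disjoint sets of the remaining indices. The Euclidean norm over those indices therefore factorizes.

Apply Corollary 2 to each factor, using $\|\prod_{u\in B}\Delta_{t_u}\|_{L_2}\le\prod_{u\in B}\gamma(t_u-n)$. The norm over $t_{S^c}$ is then $\lesssim\Gamma^{d-|S|}\prod_{u\in S}\gamma(t_u-n)$. Taking the norm over $t_S$ gives a bound of order $\Gamma^{d-|S|}G(m)^{|S|}\lesssim\Gamma^{d-1}G(m)$. Thus, uniformly in $n$,
$$
\sum_I\sum_{t\in\mathcal T_{n,I}}\kappa(y_{t_1},\dots,y_{t_d})^2\lesssim\Gamma^{2d-2}G(m)^2. \tag{11}
$$

If $|k|\ge2dm$, two consecutive points of $\{k_1,\dots,k_{d-1},0\}$ are at least $2m$ apart. Translate the tuple so that the left one lies at any of $n-m+1,\dots,n$. For $n\ge|k|+m$, this gives $m$ different tuples counted in (11), each with cumulant $C[k]$. Different $k$ give different tuples. Letting $n\to\infty$ proves (10).

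Let $\ell_0$ be the least integer with $2^{\ell_0-1}\ge2d$. Taking $m=2^i$ in (10) gives
$$
e_{\ell_0+i}\lesssim\Gamma^{d-1}2^{-i/2}\sum_{n\ge i}2^{n/2}\gamma(2^n).
$$
Consequently,
$$
\sum_{i\ge0}2^ie_{\ell_0+i}\lesssim\Gamma^{d-1}\sum_{n\ge0}2^n\gamma(2^n)\lesssim\Gamma^d,
$$
where the last step uses the monotonicity of $\gamma$. The terms with $\ell<\ell_0$ involve boundedly many cumulants, each $\lesssim M_d^d\le\Gamma^d$. ∎

## V. Proofs of Main Results

### A. Proof of Theorem 1

Let $Y_i=(\hat y_i(s_1),\dots,\hat y_i(s_d))$. These vectors have a common law. The difference between their empirical and population cumulant generating series is therefore
$$
\log\Big(\frac1L\sum_i\frac{e^{\lambda\cdot Y_i}}{\mathbb Ee^{\lambda\cdot Y_i}}\Big).
$$
Taking the coefficient of $\lambda_1\cdots\lambda_d$ gives the exact identity
$$
\hat\Phi(s)-\bar\Phi(s)=\frac1{\sum_tv_t^d}\sum_\pi\epsilon_\pi\prod_{B\in\pi}Z_B,\qquad Z_B=\frac1L\sum_i{:}\prod_{u\in B}\hat y_i(s_u){:}. \tag{12}
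$$

By multilinearity, $Z_B$ is a Wick form in $y$ of degree $|B|$. Its coefficient array is an average of $L$ arrays, each of norm at most $M^{|B|/2}$. Any index tuple lies in the support of at most $\min\{L,2M/K\}$ of them. The squared norm of the average is thus at most $\zeta M^{|B|}$, where $\zeta=\min\{1,2M/(LK)\}$. Since $N\le LK+M$, we have $\zeta\le3M/N$.

Proposition 1 with $q=dp$ gives $\|Z_B\|_{L_{dp/|B|}}\le\beta_{|B|}\sqrt\zeta\,M^{|B|/2}$. By Hölder's inequality, $\zeta\le1$ and $\prod_B|B|!\le d!$,
$$
\Big\|\prod_{B\in\pi}Z_B\Big\|_{L_p}\le\beta_d\sqrt\zeta\,M^{d/2}.
$$
Substitute this in (12), and use $\sum_\pi|\epsilon_\pi|\le d^d$ and $\sum_tv_t^d\ge M/V$. ∎

### B. Proof of Theorem 2 and Corollary 1

The next inequality is classical and underlies trace theorems for Besov spaces [18]. We include its short proof.

**Lemma 1.** *Suppose that $\mu$ satisfies (3). For an integer $m\ge1$ and $P(s)=\sum_{|k|\le m}a_ke^{-j2\pi k\cdot s}$, we have $\|P\|_\mu\lesssim m^{c/2}\|a\|_2$.*

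*Proof.* On an interval of length $1/m$, any smooth $f$ satisfies $\sup|f|^2\le2m\int|f|^2+2m^{-1}\int|f'|^2$. Divide the torus into cubes $J$ of side $1/m$ and apply this in each coordinate:
$$
\sup_J|P|^2\le(2m)^{d-1}\sum_{S\subset\{1,\dots,d-1\}}m^{-2|S|}\int_J|\partial_SP|^2.
$$
Multiply by $\mu(J)\le Am^{c-d+1}$ and sum over $J$. Parseval's identity gives $\int|\partial_SP|^2\le(2\pi m)^{2|S|}\|a\|_2^2$, which finishes the proof. ∎

Let $\Phi_\ell$ be the part of (2) indexed by $\mathcal D_\ell$. For $c\le2$, Lemma 1 and Proposition 2 give
$$
\sum_\ell\|\Phi_\ell\|_\mu\lesssim\sum_\ell2^{\ell c/2}e_\ell\lesssim\Gamma^d.
$$
This proves both modes of convergence and the bound on $\|\Phi\|_\mu$.

Hölder's inequality shows that $0\le\rho[k]\le1$. Replacing the factors in (6) one at a time gives
$$
1-\rho[k]\le\frac VM\sum_{u=1}^{d-1}\sum_t|v_{t+k_u}-v_t|\le\frac{(d-1)V^2|k|}M.
$$
Applying Lemma 1 to each $\mathcal D_\ell$ again yields
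$$
\|\bar\Phi-\Phi\|_\mu\lesssim\sum_\ell(2^\ell e_\ell)\,2^{\ell(c/2-1)}\min\{1,2^\ell/M\}.
$$
For $0\le c\le2$, the factor multiplying $2^\ell e_\ell$ is at most $M^{c/2-1}$, which gives the bias bound. For $c=2$, the sum tends to zero by dominated convergence. This proves Theorem 2.

For Corollary 1 with $d\le3$, take $\mu$ to be a point mass. For $d\ge4$, the divergence set is Borel. Suppose it had positive $(d-3)$-dimensional Hausdorff measure. By Frostman's lemma [19, Thm. 8.8], it would support a probability measure satisfying (3) with $c=2$. This contradicts Theorem 2. ∎

### C. Proof of Theorem 3

**Upper bounds.** For $c\le2$, Theorem 1 with $p=2$, Fubini's theorem and Theorem 2 give
$$
\big(\mathbb E\|\hat\Phi-\Phi\|_\mu^2\big)^{1/2}\lesssim\Gamma^d\Big(\sqrt{M^{d-1}/N}+M^{c/2-1}\Big). \tag{13}
$$
If the segments do not fill the record exactly, they still cover at least half of it, so (13) remains valid. The stated choice of $M$ gives the upper bound in (a).

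In (b), the zero estimator has risk $\lesssim\Gamma^d$. Consistency follows from Theorem 1 and the last statement of Theorem 2.

**A family of processes.** Let $x_t,\eta_t$, $t\in\mathbb Z$, be independent standard Gaussians. Let $\mathcal F_t$ be generated by those with index at most $t$, and $\mathcal F_t^+$ by the others. For real coefficients $\theta_a$ indexed by integer tuples $0<a_1<\dots<a_{d-1}$, define the Volterra process
$$
y_t^\theta=x_t+\eta_t+f_t^\theta,\qquad f_t^\theta=\sum_a\theta_a\,x_{t-a_1}\cdots x_{t-a_{d-1}}.
$$
The monomials are orthonormal, so $\|f^\theta_t\|_{L_2}=\|\theta\|_2$. Gaussian hypercontractivity [20, Thm. 5.10] gives $\|f_t^\theta\|_{L_q}\le(q-1)^{(d-1)/2}\|\theta\|_2$ for $q\ge2$.

For $\tau\ge1$, conditioning on $\mathcal F^+_{t-\tau}$ removes exactly the monomials with $a_{d-1}\ge\tau$. Therefore
$$
\Gamma_q(y^\theta)\le\sqrt{2q}+(q-1)^{(d-1)/2}\|\theta\|_*,\qquad\|\theta\|_*=\sum_{\tau\ge0}\Big(\sum_{a:\,a_{d-1}\ge\tau}\theta_a^2\Big)^{1/2}. \tag{14}
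$$

Let $\Theta_m$ be the space of coefficients supported on $a_{d-1}\le m$. If $\theta\in\Theta_m$ and $\|\theta\|_2\le1/m$, then $\|\theta\|_*\le2$ and $y^\theta$ is $m$-dependent. Hence $y^\theta\in\mathcal P_0(\Gamma_*)$ for a constant $\Gamma_*$ depending only on $d$. Multiplying a process by $\Gamma/\Gamma_*$ multiplies its spectrum by $(\Gamma/\Gamma_*)^d$, so we may assume that $\Gamma=\Gamma_*$.

Write $C^\theta$ and $\Phi^\theta$ for the cumulants and spectrum of $y^\theta$. For $t\in\mathbb Z^d$, define
$$
\psi_t(s)=\sum_{\phi}\exp\Big(-j2\pi\sum_{u=1}^dt_{\phi(u)}s_u\Big),\qquad T\theta=\sum_a\theta_a\psi_{(0,-a)},
$$
where $\phi$ ranges over the permutations of $\{1,\dots,d\}$. The function $\psi_t$ is unchanged by permuting $t$ or by adding a constant to all its entries.

**Lemma 2.** *For $\|\theta\|_*<\infty$, the coefficient of $\lambda$ in the polynomial $C^{\lambda\theta}[k]$ equals $\theta_a$ if $(k,0)$ is a permutation of a translate of $(0,-a)$, and is zero if there is no such $a$. If $\theta\in\Theta_m$ and $\|\theta\|_2\le1/m$, then*
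$$
\|T\theta\|_\mu\lesssim m^{c/2}\|\theta\|_2,\qquad\|\Phi^\theta-\Phi^0-T\theta\|_\mu\lesssim m^{1+c/2}\|\theta\|_2^2. \tag{15}
$$

*Proof.* By multilinearity, the coefficient of $\lambda$ is a sum of cumulants with one argument from $f^\theta$ and the others from $x+\eta$. Terms containing $\eta$ vanish by independence. By (8) and the Gaussian shift formula,
$$
\kappa(f_t^\theta,x_{t_1},\dots,x_{t_{d-1}})=\mathbb E\big[f_t^\theta\,{:}x_{t_1}\cdots x_{t_{d-1}}{:}\big]=\mathbb E\,\frac{\partial^{d-1}f_t^\theta}{\partial x_{t_1}\cdots\partial x_{t_{d-1}}}.
$$
This equals $\theta_a$ if the numbers $t-t_u$ are a permutation of some $a$, and zero otherwise. The first claim follows.

For $\theta\in\Theta_m$, this linear coefficient has Euclidean norm $\sqrt{d!}\,\|\theta\|_2$ and Fourier transform $T\theta$. Lemma 1 gives the first bound in (15).

Now take $\theta'\in\Theta_m$ with $\|\theta'\|_2=1/m$, and let $|\lambda|\le1$. The derivative $\frac{d}{d\lambda}C^{\lambda\theta'}$ is a sum of $d$ cumulant arrays. Each has one argument from $f^{\theta'}$ and the others from $y^{\lambda\theta'}$. By joint stationarity we may place the former at time $n$. Apply (8) and Corollary 2 with $U=f_n^{\theta'}$, and let $n\to\infty$. This gives
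$$
\Big\|\frac{d}{d\lambda}C^{\lambda\theta'}\Big\|_2\lesssim\frac1m,\qquad|\lambda|\le1.
$$
The derivative is a polynomial in $\lambda$ of degree at most $d-1$. By interpolation at $d$ fixed points, all its coefficients have norm $\lesssim1/m$.

The terms of degree at least two in $C^{\lambda\theta'}$ therefore have norm $\lesssim\lambda^2/m$. By $m$-dependence they are supported on $|k|\le(d-1)m$. Write $\theta=\lambda\theta'$ with $\lambda=m\|\theta\|_2$, and apply Lemma 1. ∎

We next show that $T$ is large on a large subspace. The difficulty is that the $d!$ terms of $\psi_t$ could cancel on the slice. An inequality for permanents rules this out at every frequency.

**Lemma 3.** *For $m\ge d^2d!$, there is a nonzero subspace $E\subset\Theta_m$ of dimension $n\gtrsim m^{d-1-c}$ on which $\|T\theta\|_\mu\ge\sigma\|\theta\|_2$, where $\sigma\gtrsim m^{c/2}$.*

*Proof.* Fix $s$, and let $W$ be the $d\times d$ Gram matrix with entries $W_{uw}=\sum_{i=0}^{m-1}e^{-j2\pi i(s_u-s_w)}$. Marcus's inequality [21] states that the permanent of a positive semidefinite Hermitian matrix is at least the product of its diagonal entries. Expanding the square gives
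$$
\sum_{t\in\{0,\dots,m-1\}^d}|\psi_t(s)|^2=d!\operatorname{per}W\ge d!\,m^d.
$$
Tuples with a repeated entry contribute at most $\binom d2m^{d-1}(d!)^2\le d!\,m^d/2$. Every other tuple is a permutation of a translate of some $(0,-a)$ with $a_{d-1}\le m$, and each $a$ arises at most $d!\,m$ times. Hence
$$
\sum_{a:\,a_{d-1}\le m}|\psi_{(0,-a)}(s)|^2\ge m^{d-1}/2.
$$
Regard $L_2(\mu)$ as a real Hilbert space, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $T$ on $\Theta_m$. Integrating the last display gives $\sum_i\sigma_i^2\ge m^{d-1}/2$.

For $\delta\in(0,1]$, choose a maximal $(\delta/m)$-separated subset of $\operatorname{supp}\mu$. By (4), it has $\lesssim(m/\delta)^{d-1-c}$ points. Define $(T'\theta)(s)$ by evaluating $T\theta$ at the point of this set nearest to $s$, breaking ties in a fixed order.

There are at most $m^{d-1}$ functions $\psi_{(0,-a)}$, each with Lipschitz constant $\lesssim m$. The squared Hilbert–Schmidt norm of $T-T'$ is thus $\lesssim\delta^2m^{d-1}$. Fix $\delta$, depending only on $d$, so that it is at most $m^{d-1}/4$.

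The real rank $n_1$ of $T'$ satisfies $n_1\lesssim m^{d-1-c}$. Truncating the singular value decomposition gives the best approximation of a given rank, so $\sum_{i>n_1}\sigma_i^2\le m^{d-1}/4$. Consequently $\sum_{i\le n_1}\sigma_i^2\ge m^{d-1}/4$.

Set $\sigma^2=m^{d-1}/(8n_1)\gtrsim m^c$, and let $n$ be the number of singular values that are at least $\sigma$. Then
$$
m^{d-1}/4\le n\sigma_1^2+m^{d-1}/8.
$$
Since $\sigma_1^2\lesssim m^c$ by (15), we obtain $n\gtrsim m^{d-1-c}$. Take $E$ to be the span of the corresponding right singular vectors. ∎

**Minimax lower bounds.** Fix $m\ge d^2d!$ and an orthonormal basis $w_1,\dots,w_n$ of $E$. For $\omega\in\{-1,1\}^n$, set
$$
\theta^\omega=\frac\alpha{\sqrt n}\sum_i\omega_iw_i,\qquad\alpha=\min\Big\{\frac\varepsilon m,\ \frac12\sqrt{\frac nN}\Big\},
$$
where $\varepsilon\in(0,1]$ is chosen below.

Given the sequence $x$, the sample is Gaussian with identity covariance. Revealing $x$ can only increase the Kullback–Leibler divergence. The divergence between the sample laws under $\theta$ and $\theta'$ is therefore at most $N\|\theta-\theta'\|_2^2/2$.

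For sign vectors that differ in one coordinate, this is at most $1/2$. By Pinsker's inequality, so is the total variation distance. Assouad's lemma [22, Thm. 2.12] then says that every estimator $\hat\omega$ has expected Hamming error at least $n/4$ for some $\omega$. For that $\omega$,
$$
\mathbb E\|\theta^{\hat\omega}-\theta^\omega\|_2^2\ge\alpha^2.
$$

Given a spectrum estimator $F$, let $\hat\omega$ minimize $\|F-\Phi^0-T\theta^{\omega'}\|_\mu$ over $\omega'$. Lemma 3 and the triangle inequality give
$$
\sigma\|\theta^{\hat\omega}-\theta^\omega\|_2\le2\|F-\Phi^0-T\theta^\omega\|_\mu.
$$
So, for some $\omega$, the root mean square of $\|F-\Phi^0-T\theta^\omega\|_\mu$ is at least $\sigma\alpha/2$.

The remainder in (15) is $\lesssim\varepsilon m^{c/2}\alpha$. Choose $\varepsilon$, depending only on $d$ and $A$, so that it is at most $\sigma\alpha/4$. We conclude that
$$
\mathcal R_N(\mathcal P_0(\Gamma_*))\ge\frac{\sigma\alpha}4\gtrsim\min\Big\{m^{c/2-1},\ \sqrt{m^{d-1}/N}\Big\}\qquad\text{for all }m\ge d^2d!. \tag{16}
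$$
For $c<2$, take $m=d^2d!\,\lceil N^{1/(d+1-c)}\rceil$. For $c\ge2$, let $m\to\infty$. Since $\mathcal P_0(\Gamma)\subset\mathcal P(\Gamma)$, this proves the lower bounds in (a), (b) and (c).

**Divergence for a single process.** Let $c>2$. The coefficients with $\|\theta\|_*<\infty$ form a Banach space, and each gives an $L$-mixing process by (14). Let $S_\ell(\theta)$ be the partial sum in (2) for $y^\theta$.

By Lemma 2, $S_\ell(\lambda\theta)$ is a polynomial in $\lambda$ of degree at most $d$ with linear coefficient $T\Pi_m\theta$. Here $m=2^\ell-1$, and $\Pi_m$ is the coordinate projection onto $\Theta_m$.

Suppose that $\sup_\ell\|S_\ell(\theta)\|_\mu<\infty$ for every $\theta$. Interpolating at $\lambda=0,\dots,d$ shows that the bounded linear maps $T\Pi_m$ are pointwise bounded. By the uniform boundedness principle, their operator norms are bounded.

However, $\|\theta\|_*\le(m+1)\|\theta\|_2$ on $\Theta_m$. By Lemma 3, these norms are $\gtrsim m^{c/2-1}\to\infty$, a contradiction. Hence some $y^\theta$ has unbounded partial sums, and rescaling places it in $\mathcal P(\Gamma)$. ∎

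## VI. Examples

The table applies Theorem 3 to common slices, each with its uniform measure.

| Spectrum | Slice | $c$ | Segment length | Minimax error$/\Gamma^d$ |
|---|---|---|---|---|
| Power spectrum | all frequencies | 0 | $N^{1/3}$ | $N^{-1/3}$ |
| Power spectrum | one frequency | 1 | $N^{1/2}$ | $N^{-1/4}$ |
| Bispectrum | all frequencies | 0 | $N^{1/4}$ | $N^{-1/4}$ |
| Bispectrum | diagonal $(\omega,\omega)$ | 1 | $N^{1/3}$ | $N^{-1/6}$ |
| Bispectrum | one point | 2 | – | $\asymp1$ |
| Trispectrum | all frequencies | 0 | $N^{1/5}$ | $N^{-1/5}$ |
| Trispectrum | plane $(\omega,-\omega,\omega')$ | 1 | $N^{1/4}$ | $N^{-1/8}$ |
| Trispectrum | line $(\omega,-\omega,\omega)$ | 2 | – | $\asymp1$ |
| Trispectrum | one point | 3 | – | $\infty$ |

The trispectrum plane and line arise directly from the segment periodograms averaged in [1]. For zero-mean data and $d=4$,
$$
\operatorname{Cov}\big(|\hat y_0(\omega)|^2,|\hat y_0(\omega')|^2\big)=|\mathbb E\hat y_0(\omega)\hat y_0(\omega')|^2+|\mathbb E\hat y_0(\omega)\hat y_0(-\omega')|^2+\bar\Phi(\omega,-\omega,\omega')\sum_tv_t^4.
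$$
The plane thus describes the non-Gaussian part of the covariance between two periodogram values, and it can be estimated at a polynomial rate. The line $\omega'=\omega$, which underlies the spectral kurtosis, lies exactly at the threshold.

For the two-state Markov chain simulated in [1], $M_q$ is bounded and $\Gamma_q=O(q)$. Remark 1 then gives a deviation of order $(1+\ln\nu^{-1})^d\sqrt{M^{d-1}/N}$ with probability at least $1-\nu$, at each frequency and for each order.

## VII. Conclusion and Future Work

We showed that a stationary $L$-mixing process has spectra of all orders, and that they are defined on every slice of codimension at most two. Below codimension two, Bartlett and Welch estimators are minimax optimal up to constants. At codimension two they are consistent, and no estimator is uniformly so. Beyond it, $L$-mixing gives no finite guarantee.

We have treated scalar data and have not optimized the dependence of the constants on $d$. The rates are worst-case over the $L$-mixing class, and faster mixing should permit better ones. Choosing the segment length from the data so as to benefit from faster mixing is a natural next problem.

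## References

[1] Y. Zheng and A. Lamperski, "Non-asymptotic analysis of classical spectrum estimators with $L$-mixing time-series data," arXiv:2410.02951, 2024.

[2] Y. Zheng and A. Lamperski, "Non-asymptotic analysis of classical spectrum estimators for $L$-mixing time-series data with estimated means," arXiv:2504.00217, 2025.

[3] A. Lamperski, "Non-asymptotic pointwise and worst-case bounds for classical spectrum estimators," arXiv:2303.11908, 2023.

[4] L. Gerencsér, "On a class of mixing processes," *Stochastics*, vol. 26, 1989.

[5] L. Gerencsér, "Multiple integrals with respect to $L$-mixing processes," *Statist. Probab. Lett.*, vol. 17, 1993.

[6] D. R. Brillinger and M. Rosenblatt, "Asymptotic theory of estimates of $k$-th order spectra," in *Spectral Analysis of Time Series*, Wiley, 1967.

[7] D. R. Brillinger, *Time Series: Data Analysis and Theory*. SIAM, 2001.

[8] K. S. Lii and M. Rosenblatt, "Asymptotic normality of cumulant spectral estimates," *J. Theoret. Probab.*, vol. 3, 1990.

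[9] A. Berg and D. Politis, "Higher-order estimation of $s$-th order spectra with flat-top lag-windows," arXiv:math/0612681, 2006.

[10] C. L. Nikias and J. M. Mendel, "Signal processing with higher-order spectra," *IEEE Signal Process. Mag.*, vol. 10, 1993.

[11] M. Sifft, A. Ghorbanietemad, F. Wagner, and D. Hägele, "Correct estimation of higher-order spectra: From theoretical challenges to practical multi-channel implementation in SignalSnap," arXiv:2505.01231, 2025.

[12] H. Xiao and W. B. Wu, "Asymptotic inference of autocovariances of stationary processes," arXiv:1105.3423, 2011.

[13] J. Lukkarinen, M. Marcozzi, and A. Nota, "Summability of joint cumulants of nonindependent lattice fields," arXiv:1601.08163, 2016.

[14] W. B. Wu, "Nonlinear system theory: Another look at dependence," *Proc. Natl. Acad. Sci. USA*, vol. 102, 2005.

[15] W. Liu and W. B. Wu, "Asymptotics of spectral density estimates," *Econometric Theory*, vol. 26, 2010.

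[16] E. Rio, "Moment inequalities for sums of dependent random variables under projective conditions," *J. Theoret. Probab.*, vol. 22, 2009.

[17] É. Ricard and Q. Xu, "A noncommutative martingale convexity inequality," *Ann. Probab.*, vol. 44, 2016.

[18] A. Jonsson and H. Wallin, *Function Spaces on Subsets of $\mathbb R^n$*. Harwood, 1984.

[19] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge Univ. Press, 1995.

[20] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[21] M. Marcus, "The permanent analogue of the Hadamard determinant theorem," *Bull. Amer. Math. Soc.*, vol. 69, 1963.

[22] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
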